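# The Cost of Distance Filtering on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance filters weight each node of a graph by a function of its shortest distance to a target node. They give graph networks a global receptive field without attention, and have been proposed as a way to obtain it at the cost of message passing. We determine their cost on almost every $\Delta$-regular graph with $n$ nodes. The recurrent filter $\lambda^{d(v,u)}$, $\lambda\ne1$, has a threshold at $|\lambda|=(\Delta-1)^{-1/2}$. Below it, $O(n)$ messages give any fixed accuracy. Above it, a polynomial spectral filter with a virtual node reaches an explicit positive error with $O(n\log n)$ messages. Any fixed improvement on that error takes $\widetilde\Theta(n+n^2/\kappa^4)$ messages, where $\kappa$ is the factor by which the network's chain-rule sensitivity bound may exceed the filter. The lower bound is unconditional. It covers nonlinear networks of any depth, width and wiring, with unlimited preprocessing. The proof decomposes the filter into a spectral part and a remainder whose submatrices are as incoherent, up to logarithms, as those of a random sign matrix.

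## 1 Introduction

Message passing neural networks (MPNNs) are cheap on sparse graphs, but make poor use of distant nodes (Alon & Yahav, 2021). Graph transformers connect all pairs of nodes, at quadratic cost. Much of the work on long-range graph learning seeks the reach of the latter at the cost of the former.

Ding et al. (2024) proposed a direct route. Their GRED layer groups nodes by their distance to the target and runs a diagonal linear recurrence over the groups. With linear aggregation, the channel with eigenvalue $\lambda$ computes

$$(Zx)_v=\sum_{u:\,d(v,u)\le K}\lambda^{d(v,u)}x_u. \tag{1}$$

They find that training on a long-range task drives the eigenvalues towards the unit circle, and they estimate the cost of aggregation as $O(K|E|)$. On a typical bounded-degree graph, however, the distance masks already have $\Theta(n^2)$ nonzero entries when $K$ is logarithmic. Density alone does not settle the cost: on a path or a tree, the dense matrix (1) can be applied in linear time. Can some other wiring, with virtual nodes, hierarchical pooling or wide hidden states, do the same on general sparse graphs?

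We show that it cannot, unless the network relies on polynomially large cancellations. The reason is that two typical nodes are joined by a Poisson number of short paths of each length. Their distance is a nonlinear function of these counts. Message passing computes the affine part of that function. We prove that the rest is asymptotically orthogonal to every network with few messages and moderate cancellation.

Our contributions are the following.

- We determine, up to logarithmic factors, the number of messages needed to apply a distance filter on a random regular graph, for every level of cancellation.
- We find the exact asymptotic error of the best subquadratic network with bounded cancellation. A polynomial spectral filter with one virtual node attains it.
- We prove a structure theorem for distance matrices of random regular graphs, and a correlation bound for networks that is independent of depth and width.

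## 2 Related Work

**Fast distance filtering.** Shortest distances are also used in multi-hop MPNNs (Abboud et al., 2022; Feng et al., 2022), whose authors note the quadratic cost of direct evaluation, and in attention biases (Ying et al., 2021). Near-linear methods have been developed for trees (Choromanski et al., 2024), for graphs of bounded genus (Choromanski et al., 2026), and for masks that are power series in the adjacency matrix (Reid et al., 2024). On general graphs, the sketches of Cohen & Kaplan (2007) estimate distance-weighted sums of nonnegative features with small relative error. For signed features the error scales with $\sum_u|Z_{vu}x_u|$, which in our setting is about $\sqrt n$ times the output.

**Over-squashing.** Topping et al. (2022) and Di Giovanni et al. (2023) bound the influence of one node on another by summing products of Jacobian norms along paths. We treat this sum, a relative of the path norm (Neyshabur et al., 2015), as a resource. Those bounds, like the depth–width bounds of Loukas (2020), concern a given communication graph. Ours hold for all wirings at once.

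**Lower bounds for linear maps.** Quadratic hardness of distance and kernel problems is known under complexity hypotheses, when preprocessing is charged (Roditty & Vassilevska Williams, 2013; Alman et al., 2020). Unconditionally, the determinant method gives bounds of order $n\log n$ for circuits with bounded coefficients (Morgenstern, 1973). The closest technique to ours is that of Mehlhorn (1979) and Pippenger (1980), extended by Find et al. (2016). It cuts a cancellation-free circuit where gates first depend on many inputs. Lemma 4.4 adapts this idea to signed, vector-valued and approximate computation.

**Random regular graphs.** Poisson limits for shortest paths appear in Benjamini et al. (2011). Stephan & Massoulié (2019) compare distance matrices of sparse random graphs with path-counting matrices, at radii well below the typical distance. We use spectral results of Huang et al. (2024) and Lubetzky & Peres (2016), and a version of the local resampling of Bauerschmidt et al. (2019). Our sampling lemma uses Maurey's empirical method, as in margin bounds (Breiman, 1999) and restricted isometry estimates (Rudelson & Vershynin, 2008).

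## 3 Architectures

**Preliminaries.** Fix $\Delta\ge3$, and put $q=\Delta-1$ and $L=\lfloor\log_qn\rfloor$. Let $G$ be a uniformly random simple $\Delta$-regular graph on $n$ nodes. "With high probability" (w.h.p.) means with probability $1-o(1)$. Let $N_k(v,u)$ count the non-backtracking walks of length $k$ from $v$ to $u$. The matrix $N_k$ is a polynomial in the adjacency matrix.

The limiting model for these counts consists of independent variables

$$X_k\sim\operatorname{Poisson}(\mu_k),\qquad \mu_k=\Delta q^{k-1}/n,\qquad k\ge1.$$

The distance is modelled by $\tau=\min\{k:X_k>0\}$.

**Distance filters.** A *profile* is a complex function $f$ of the distance, which may depend on $n$. Its filter is the matrix $Z_{vu}=f(d(v,u))$. We assume that, for a fixed $\gamma\in[1,\sqrt q)$,

$$|f(k)|\le\gamma^{\max(L-k,0)}\quad\text{for all }k. \tag{2}$$

Then $\sigma^2=\mathbb E|f(\tau)|^2$ is bounded. We call $f$ *admissible* if $\sigma$ is also bounded away from zero.

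After division by $\lambda^L$, the filter (1) is admissible for fixed $\lambda$ with $q^{-1/2}<|\lambda|\le1$ and any $K\ge L$. The sum over hop $L$ and the sum over the ball of radius $L$ are admissible too. Rescaling a filter does not affect the costs defined below.

**Networks.** A *network* is a finite directed acyclic graph of *units*. It has $n$ input units, which have no incoming arcs and hold the real features $x_u$. It has $n$ further output units, which have no outgoing arcs and hold complex numbers $F_v(x)$. Every other unit holds a real vector of any dimension. Each non-input unit is a function of its predecessors.

The wiring and the functions may depend arbitrarily on $G$ and $f$. Rewiring, positional encodings, virtual nodes, pooling, attention and preprocessing are therefore all allowed.

Let $J_e(x)$ be the partial Jacobian along the arc $e$. We assume that $F$ is locally Lipschitz and that its Jacobian $J(x)$ is given by the chain rule for almost every $x$. This holds for continuously differentiable units and for ReLU networks. The *weight* of a path is the product of the operator norms $\|J_e(x)\|$ along it. Let $P_{vu}(x)$ be the total weight of the paths from input $u$ to output $v$. Thus $|J_{vu}|\le P_{vu}$ is the usual sensitivity bound.

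**Computational complexity.** The number of *messages* of a network is its number of arcs, whatever their width. For $x\sim\mathcal N(0,I_n)$, define

$$\operatorname{error}(F)=\frac{\mathbb E\|F(x)-Zx\|^2}{\|Z\|_F^2},\qquad \operatorname{gain}(F)=\frac{\mathbb E\|P(x)\|_F}{\|Z\|_F}.$$

The gain measures cancellation between different paths. Cancellation inside a unit is free. Direct evaluation of $Zx$ has at most $n^2$ messages, error $0$ and gain $1$. Some restriction besides the message count is needed, since a single unit of width $n$ can compute anything with $2n$ messages.

## 4 Complexity Analysis

Let $\rho$ be the squared $L^2$ distance from $f(\tau)$ to the affine functions of $(X_k)$, and put $\mathcal E=\rho/\sigma^2$. The Poisson identity $\mathbb E[X_k\phi(X)]=\mu_k\mathbb E\phi(X+e_k)$ gives

$$\rho=\operatorname{Var}f(\tau)-\sum_{k\ge1}\mu_k\,\big|\mathbb E[f(\min(\tau,k))-f(\tau)]\big|^2. \tag{3}$$

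For the ball of radius $K$, for example, $\rho=e^{-2m}(e^m-1-m)$ with $m=\mu_1+\dots+\mu_K$. For $\Delta=3$, $\lambda=-1$, $K=\infty$ and large $n=3\cdot2^j$, formula (3) evaluates to $\mathcal E\approx0.49$.

**Theorem 4.1 (Cost of distance filtering).** *There is an absolute constant $C$ such that, for every $\Delta\ge3$, admissible profile $f$ and fixed $\varepsilon>0$, the following hold w.h.p.*

*(a) A linear network with scalar units, $O(n\log n)$ messages and gain $O(1)$ has error at most $\mathcal E+\varepsilon$. It computes a polynomial in the adjacency matrix plus a multiple of the global sum.*

*(b) Every network with $s$ messages and gain at most $\kappa$, where $s\kappa^4\le n^2/\log^Cn$, has error at least $\mathcal E-\varepsilon$.*

*(c) For every $\kappa\ge1$, some linear network with gain at most $\kappa$ and at most $(n+n^2/\kappa^4)\log^Cn$ messages has error at most $\varepsilon$.*

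We have not optimized the logarithms; $C=230$ works. For the recurrent filter, the theorem gives a threshold.

**Corollary 4.2 (Threshold for the eigenvalue).** *Fix $\lambda$ and consider the filter (1).*

*(i) If $|\lambda|<q^{-1/2}$, then on every graph of maximum degree $\Delta$ any fixed positive error is attained with $O(n)$ messages and gain at most $1$.*

*(ii) If $q^{-1/2}<|\lambda|\le1$, $\lambda\ne1$ and $K\ge L$, then $\mathcal E$ is bounded away from zero. For any target error in $[\varepsilon,\mathcal E-\varepsilon]$ and any $\kappa\ge1$, the least number of messages at gain at most $\kappa$ is w.h.p. $\widetilde\Theta(n+n^2/\kappa^4)$.*

*Proof.* For (i), we have $\|Z\|_F^2\ge n$. Truncation at radius $r$ therefore has error at most $\sum_{k>r}\Delta q^{k-1}|\lambda|^{2k}$, and a constant $r$ suffices.

For (ii), condition on $(X_k)_{k>L}$. Consider the three outcomes with $X_k=0$ for $k<L-1$, $X_L=1$, and $X_{L-1}\in\{0,1,2\}$. Each has probability bounded below. On them $f(\tau)$ takes the values $f(L),f(L-1),f(L-1)$, while an affine function has zero second difference. Hence $\rho=\Omega(|f(L)-f(L-1)|^2)=\Omega(1)$.

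The message count follows from (b) and (c), together with a lower bound of $\Omega(n)$. The latter holds because an output without incoming arcs is constant, and each row of $Z$ carries an $O(1/n)$ fraction of $\|Z\|_F^2$, by (2) and Theorem 4.3(iii) below. ∎

In particular, take $K=L$. A network with $O(K|E|)$ messages that improves on the spectral filter by a constant must have gain at least $n^{1/4-o(1)}$.

Theorem 4.1 rests on the following notion. A real matrix $R$ is *$\Gamma$-incoherent* if, for all real vectors $\alpha,\beta$,

$$|\alpha^\top R\beta|\le\Gamma\big(\|\alpha\|_1\|\beta\|_2+\|\alpha\|_2\|\beta\|_1\big). \tag{4}$$

Every $b\times b$ submatrix then has operator norm at most $2\Gamma\sqrt b$.

**Theorem 4.3 (Structure of distance filters).** *Let $f$ be real and satisfy (2), and fix $\eta>0$. W.h.p. there are matrices $T$ and $R$ such that:*

*(i) $T=c_0\mathbf 1\mathbf 1^\top+\sum_{|k-L|\le w}c_kN_k$, where $w$ and the coefficients are $O(1)$, and $\|N_k\|_F=O(n)$ for these $k$;*

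*(ii) $R$ is $\log^{57}n$-incoherent;*

*(iii) each of $\|Z-T-R\|_F$, $\ \big|\|R\|_F-\sqrt\rho\,n\big|$ and $\big|\|Z\|_F-\sigma n\big|$ is at most $\eta n$.*

We prove this in Appendix A. The second ingredient is deterministic.

**Lemma 4.4 (Correlation bound).** *Let $R\in\mathbb R^{n\times n}$ be $\Gamma$-incoherent. For a network with real outputs and $s$ messages, wherever the chain rule holds,*

$$|\langle R,J\rangle|\le3\Gamma\,(n^2s)^{1/4}\,\|P\|_F.$$

*Proof.* The case $s=0$ is trivial, and the case $s\ge n^2$ follows from $|R_{vu}|\le2\Gamma$. Otherwise put $\theta=(n^2/s)^{1/4}>1$.

We mark units in topological order. For a unit $g$, let $a_g(u)$ be the total weight of the paths from input $u$ to $g$ that meet no marked unit before $g$. Mark $g$ if it is an output or if $\|a_g\|_1>\theta\|a_g\|_2$. Inputs are not marked.

If a non-input unit $g$ has in-degree $m_g$, then $a_g=\sum\|J_e\|a_h$, summed over the arcs $e=(h,g)$ with $h$ unmarked. These vectors are nonnegative, so

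$$\|a_g\|_1\le\theta\sum\|J_e\|\|a_h\|_2\le\theta\sqrt{m_g}\Big(\sum\|J_e\|^2\|a_h\|_2^2\Big)^{1/2}\le\theta\sqrt{m_g}\,\|a_g\|_2. \tag{5}$$

Let $b_g(v)$ be the total weight of all paths from $g$ to output $v$. Classifying input–output paths by their first marked unit gives

$$P=\sum_{g\text{ marked}}b_ga_g^\top,\qquad J=\sum_{g\text{ marked}}J^g.$$

Here $J^g_{vu}=\langle\alpha_v,\beta_u\rangle$ for vectors in the state space of $g$ with $\|\alpha_v\|\le b_g(v)$ and $\|\beta_u\|\le a_g(u)$.

Apply (4) to each coordinate $i$ of that space and sum over $i$. Cauchy–Schwarz and Minkowski's inequality $\big(\sum_i(\sum_v|\alpha_{v,i}|)^2\big)^{1/2}\le\sum_v\|\alpha_v\|$ give

$$|\langle R,J^g\rangle|\le\Gamma\big(\|b_g\|_1\|a_g\|_2+\|b_g\|_2\|a_g\|_1\big).$$

If $g$ is not an output, the first product is at most $\|b_g\|_1\|a_g\|_1/\theta$. If $g$ is an output, then $b_g$ is a basis vector and the first product is at most the second. By (5),

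$$|\langle R,J\rangle|\le\frac\Gamma\theta\sum_{v,u}P_{vu}+2\Gamma\theta\sum_{g\text{ marked}}\sqrt{m_g}\,\|b_ga_g^\top\|_F.$$

Nonnegativity gives $\sum_g\|b_ga_g^\top\|_F^2\le\|P\|_F^2$, and $\sum_gm_g\le s$. The right side is therefore at most $\Gamma(n/\theta+2\theta\sqrt s)\|P\|_F$, which is the claimed bound. ∎

*Proof of Theorem 4.1.* We treat the real and imaginary parts of $f$ separately. The quantities $\rho$, $\sigma^2$ and the unnormalized errors add. Taking one part of a network does not increase $P$. Running two networks side by side adds their message counts and their matrices $P$.

Apply Theorem 4.3 to each part with $\eta$ sufficiently small, and put $\Gamma=\log^{57}n$. The full filter then has norm $(\sigma\pm2\eta)n=\Theta(n)$. Below, $Z$ denotes one of its two parts.

(a) Define messages on directed edges by

$$m^{1}_{u\to v}=x_u,\qquad m^{k+1}_{v\to v'}=\sum_{u\sim v,\ u\ne v'}m^k_{u\to v}.$$

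Then $(N_kx)_v=\sum_{u\sim v}m^k_{u\to v}$. Together with one unit for $\sum_ux_u$, this computes $Tx$ with $O(n\log n)$ messages. Its path matrix $|c_0|\mathbf 1\mathbf 1^\top+\sum_k|c_k|N_k$ has Frobenius norm $O(n)$. Finally, $\|Z-T\|_F\le(\sqrt\rho+2\eta)n$.

(b) We may assume that the error is finite. Put $\bar J=\mathbb EJ(x)$. Gaussian integration by parts gives $\mathbb E[F_v(x)x_u]=\bar J_{vu}$, so Bessel's inequality yields

$$\mathbb E\|F(x)-Zx\|^2\ge\|\bar J-Z\|_F^2.$$

Averaging Lemma 4.4 over $x$ gives, uniformly over the networks in question,

$$|\langle R,\bar J\rangle|=O\big(\Gamma n^2(s\kappa^4/n^2)^{1/4}\big)=o(n^2).$$

The same lemma, applied to the network in (a), gives $\langle R,T\rangle=o(n^2)$. Hence

$$\|\bar J-T-R\|_F^2\ge\|R\|_F^2-2|\langle R,\bar J-T\rangle|=\|R\|_F^2-o(n^2).$$

Thus $\|\bar J-Z\|_F\ge(\sqrt\rho-2\eta-o(1))n$.

(c) Split the nodes into $\lceil n/b\rceil$ groups of size at most $b$. For each group, one unit concatenates its inputs. A second unit receives all these vectors, multiplies them by the corresponding blocks of $R$, sums the results, and passes one coordinate to each output in its group.

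This computes $Rx$ with $2n+\lceil n/b\rceil^2$ messages, and every entry of its path matrix is at most $2\Gamma\sqrt b$. Adding the network from (a) gives error at most $\varepsilon$ and gain at most $C_1\Gamma\sqrt b$, for a constant $C_1$. Take $b=\lfloor(\kappa/(C_1\Gamma))^2\rfloor$. If this is zero, evaluate $Zx$ directly. ∎

## 5 Conclusion

On a typical sparse regular graph, a long-range distance filter consists of a spectral part, which message passing computes in near-linear time, and an incoherent remainder. At bounded gain, recovering any fixed fraction of that remainder takes as many messages as dense attention, up to logarithms. Depth, width, nonlinearity and rewiring do not change this. Cancellation does, at the rate $n^2/\kappa^4$.

The result concerns a single linear channel. It gives no superlinear bound for arithmetic circuits of unrestricted gain, and it does not cover the critical modulus $|\lambda|=q^{-1/2}$. It also leaves room for fast algorithms on graphs with small separators, such as molecules.

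## A Proof of Theorem 4.3

A centered walk-counting kernel has normalized operator norm about $n^{-1/2}$. We approximate the non-affine part of the filter by sums of tensor products with two such factors, so its norm is about $1/n$. That is small enough for a random sample of nearly $n$ rows and columns to be incoherent. Resampling realizes this sample inside $G$.

We use the pairing model, in which each node has $\Delta$ half-edges and all half-edges are matched uniformly. The result is simple with probability bounded away from zero, and is uniform conditionally on being simple (Bollobás, 1980). A walk is non-backtracking if it never leaves a node through the half-edge by which it arrived. For a fixed integer $w$, call such a walk *short* if its length is at most $L+w$.

### A.1 Two lemmas

**Lemma A.1 (Short walks).**

*(i) Fix a bounded number of distinct nodes, called roots. For half-edges $h,h'$ at different roots, count the non-backtracking walks of length $k$ that leave through $h$ and arrive through $h'$. Indexed by $1\le k\le L+w$ and unordered pairs $\{h,h'\}$, these counts are jointly within total variation $O(n^{-1/5})$ of independent Poisson variables with means $q^{k-1}/(\Delta n)$. Except with probability $O(n^{-1/5})$, all the counted walks are paths with no root in their interior.*

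*(ii) W.h.p. every entry of every $N_k$ with $k\le L+w$ is at most $\log^{25}n$.*

*Proof.* (i) Expose the pairing breadth first from all roots. In round $a=0,\dots,\lceil(L+w)/2\rceil$, pair the free half-edges at depth $a$ one at a time. Call a step a *collision* if it lands on a node already discovered. The other steps build a forest, with one *branch* for each half-edge at a root. Within a round, treat the branches in a fixed order. Every short walk between roots uses only exposed edges.

There are $O(\sqrt n)$ steps, and each is a collision with conditional probability $O(n^{-1/2})$. Consider three events.

- (E1) There are at most $\log n$ collisions.
- (E2) No collision occurs before round $0.4L$.
- (E3) No two distinct half-edges involved in collisions are within forest distance $0.2L+w$.

Event (E1) fails with probability $n^{-\omega(1)}$, and (E2) with probability $O(n^{-1/5})$. For (E3), a forest ball of the given radius has $O(n^{0.2})$ half-edges. While (E1) holds, each step lands near its own source or an earlier collision with probability $O(n^{-0.8}\log n)$. Only $O(n^{0.2}\log n)$ steps start near an earlier collision. So (E3) fails with probability $O(n^{-0.3}\log n)$.

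By (E2), a short walk between different roots begins and ends with at least $0.4L$ forest edges. By (E3), it therefore crosses a collision edge exactly once. Such walks are paths, and they correspond to collisions between the trees of different roots.

Under (E1) and (E2), each branch has $q^a(1-O(n^{-1/3}))$ outgoing half-edges at depth $a$. Let branch $h$ precede branch $h'$. In round $a$, walks between them arise in two ways.

- A walk of length $2a+1$ arises in one of about $q^a$ steps of $h$, each with probability about $q^a/(\Delta n)$.
- A walk of length $2a+2$ arises in one of about $q^a$ steps of $h'$, each with probability about $q^{a+1}/(\Delta n)$.

All these estimates have relative error $O(n^{-1/3})$ as long as (E1) and (E2) hold, and the probabilities sum to $O(1)$. We can thus couple the steps with independent trials having the nominal numbers and probabilities, with failure probability $O(n^{-1/5})$. Replacing each trial by independent Poisson variables costs $O(n^{-1})$ per trial, and $O(n^{-1/2})$ in total.

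(ii) W.h.p. (E1) holds for every set of one or two roots. Also, w.h.p. every ball of radius $\lfloor L/5\rfloor$ contains at most one cycle, since two collisions in its exploration have probability $O(n^{-6/5})$ (as in Lubetzky & Sly, 2010). In a graph with at most one cycle, two nodes are joined by at most two non-backtracking walks of a given length, one for each direction around the cycle.

Cut a short walk from $v$ to $u$ into at most six pieces of length at most $L/5$. In each piece, record the first and last collision edges crossed, with their directions and times. There are $O(\log^{24}n)$ possible records. Between the two recorded edges of a piece the walk has at most two choices. Elsewhere it follows a forest path with known ends. So each record corresponds to at most $2^6$ walks. ∎

Put $I=\{L-w,\dots,L+w\}$, $X=(X_k)_{k\in I}$ and $N_I=(N_k)_{k\in I}$. For any $\phi$ bounded by a fixed polynomial,

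$$n^{-2}\sum_{v,u}\phi(N_I(v,u))-\mathbb E\phi(X)\longrightarrow0\quad\text{in probability}. \tag{6}$$

Indeed, (ii) lets us truncate $\phi$ at a power of $\log n$. Part (i) with two and four roots then gives the mean and a variance of $o(1)$.

For a kernel $W$ on a finite set $\Omega$, let $\|W\|_{\rm op}$ denote its norm as an integral operator on $L^2(\Omega)$ with the uniform probability measure.

**Lemma A.2 (Sampling).** *Let $W:\Omega^2\to\mathbb R$, $M\le|\Omega|$ and $\ell=\log(2|\Omega|)$. Draw $y_1,\dots,y_M,y'_1,\dots,y'_M$ independently and uniformly from $\Omega$. With probability at least $1-2/|\Omega|$, the matrix $\Psi_{ii'}=W(y_i,y'_{i'})$ is $\Gamma$-incoherent with*

$$\Gamma=20\ell^{3/2}\big(\|W\|_\infty+M\|W\|_{\rm op}\big).$$

*Proof.* Scale so that $\|W\|_\infty=1$. Let $\mathcal K$ be the convex hull of the functions $\pm W(\cdot,y')$, and let $\mathcal K_k$ be the set of averages of $k$ of them. Then $|\mathcal K_k|\le e^{k\ell}$. By Hoeffding's inequality and a union bound over $\Omega$, every $\phi\in\mathcal K$ is within $2\sqrt{\ell/k}$ of $\mathcal K_k$ in the supremum norm.

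For an integer $a\in[12\ell,M]$, take $k=\lfloor a/(6\ell)\rfloor$. For $\psi\in\mathcal K_k$, let $U$ consist of the $\lceil a|\Omega|/(8M)\rceil$ points where $|\psi|$ is largest. Its measure lies between $a/(8M)$ and $a/(4M)$. The probability that $a$ or more of the $y_i$ fall in $U$ is at most $(e/4)^a\le e^{-a/3}$. By a union bound, this happens for no pair $(a,\psi)$, except with probability $Me^{-2\ell}\le1/|\Omega|$. Assume that it happens for none.

Given $\phi\in\mathcal K$, let $\phi_a^*$ be the $a$-th largest of the numbers $|\phi(y_i)|$. Take an approximant $\psi\in\mathcal K_k$, and let $\chi_a$ be $\operatorname{sgn}(\psi)\mathbf 1_U$ divided by the measure of $U$. Then $\psi_a^*\le\min_U|\psi|\le\langle\chi_a,\psi\rangle$. Since $k\ge a/(12\ell)$,

$$\phi^*_a\le\langle\chi_a,\phi\rangle+14\ell/\sqrt a,\qquad\|\chi_a\|_{L^1}\le1,\qquad\|\chi_a\|_{L^2}\le\sqrt{8M/a}.$$

For $a<12\ell$ the same holds with $\chi_a=0$.

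Let $\alpha^*$ be the decreasing rearrangement of $|\alpha|$, and put $\chi=\sum_a\alpha_a^*\chi_a$. Since $\sum_{a\le M}1/a\le2\ell$, we obtain $\|\chi\|_{L^1}\le\|\alpha\|_1$, $\|\chi\|_{L^2}\le4\sqrt{M\ell}\|\alpha\|_2$, and

$$\sum_i\alpha_i\phi(y_i)\le\langle\chi,\phi\rangle+20\ell^{3/2}\|\alpha\|_2. \tag{7}$$

The analogous statement holds for the second sample and the convex hull $\mathcal K'$ of the functions $\pm W(y,\cdot)$.

Apply (7), rescaled, to $\phi=\sum_{i'}\beta_{i'}W(\cdot,y'_{i'})\in\|\beta\|_1\mathcal K$. Then $\langle\chi,\phi\rangle=\sum_{i'}\beta_{i'}(W^\top\chi)(y'_{i'})$, where $W^\top\chi\in\|\alpha\|_1\mathcal K'$. A second application gives a function $\chi'$ with

$$\alpha^\top\Psi\beta\le\langle\chi,W\chi'\rangle+20\ell^{3/2}\big(\|\alpha\|_2\|\beta\|_1+\|\alpha\|_1\|\beta\|_2\big).$$

The first term is at most $16M\ell\|W\|_{\rm op}\|\alpha\|_2\|\beta\|_2$. Replacing $\alpha$ by $-\alpha$ completes the proof. ∎

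### A.2 The decomposition

**Reduction to a window.** For $z\in\mathbb N^I$, let $\Phi(z)=f(\min\{k\in I:z_k>0\})$, with $\Phi(0)=0$. Write

$$\Phi(z)=c_0+\sum_{k\in I}c_kz_k+r(z),$$

where $r(X)$ is orthogonal to all affine functions of $X$. For fixed $w$ the coefficients are bounded, because $\Phi$ is bounded and $\mu_k=\Theta(1)$ on $I$. They define $T$. Put $R^0_{vu}=r(N_I(v,u))$.

The matrices $T+R^0$ and $Z$ agree on pairs whose distance lies in $I$. By (2), the pairs at smaller distance contribute at most

$$4\sum_{k<L-w}n\Delta q^{k-1}\gamma^{2(L-k)}=O\big((\gamma^2/q)^wn^2\big)$$

to $\|Z-T-R^0\|_F^2$. Pairs at larger distance have $N_I=0$, so by (6) they contribute at most $(e^{-\mu_{L+w}}+o(1))n^2$ w.h.p. The same estimates, divided by $n^2$, bound $\mathbb E|\Phi(X)-f(\tau)|^2$.

Now $\sqrt\rho$ and $\|r(X)\|_{L^2}$ are the distances of $f(\tau)$ and $\Phi(X)$ from the same subspace. So for $w$ large enough, (6) shows that (i) and (iii) hold w.h.p. with $R^0$ and $\eta/2$ in place of $R$ and $\eta$. Fix such a $w$. It remains to find an incoherent $R$ with $\|R-R^0\|_F\le\eta n/2$.

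It suffices to do this along a subsequence of any given sequence of $n$. We may therefore assume that $\mu_{L+i}$ and $f(L+i)$ converge for $|i|\le w$. Fix $\delta>0$. Constants below may depend on $\delta$, but exponents of $\log n$ do not.

**Two centered factors.** For a finitely supported function $g$ on $\mathbb N^I$, extended by zero, put

$$S_kg(z)=z_kg(z-e_k)-\mu_kg(z).$$

These are the creation operators of Poisson calculus (Last & Penrose, 2017). They satisfy

$$\mathbb E[\phi(X)S_kg(X)]=\mu_k\mathbb E[(\phi(X+e_k)-\phi(X))g(X)].$$

Hence a function is orthogonal to every $S_kS_lg$ exactly when all its second differences vanish, that is, when it is affine. Apply this to the limiting parameters. We obtain finitely supported functions $g_{kl}$, independent of $n$ up to the shift by $L$, such that $\psi=\sum_{k,l}S_kS_lg_{kl}$ satisfies $\|\psi(X)-r(X)\|_{L^2}\le\delta$ for large $n$. Explicitly,

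$$\begin{aligned}S_kS_lg(z)={}&z_k(z_l-\mathbf 1_{k=l})g(z-e_k-e_l)-\mu_lz_kg(z-e_k)\\&-\mu_kz_lg(z-e_l)+\mu_k\mu_lg(z).\end{aligned} \tag{8}$$

Let $D=\Delta q^j$ for a constant $j$ to be chosen. Consider arrays $\xi=(\xi^k_{ab})$ of nonnegative integers, with $k\in I$ and $a,b\in[D]$. Put $Y_k(\xi)=\sum_{a,b}\xi^k_{ab}$. Let $Y^{aa'bb'}(\xi)$ be the same vector of sums with rows $a,a'$ and columns $b,b'$ deleted. Define

$$Q(\xi)=\sum_{k,l\in I}\ \sum_{a\ne a',\,b\ne b'}\Big(\xi^k_{ab}-\frac{\mu_k}{D^2}\Big)\Big(\xi^l_{a'b'}-\frac{\mu_l}{D^2}\Big)\,g_{kl}\big(Y^{aa'bb'}(\xi)\big). \tag{9}$$

Suppose that the $\xi^k_{ab}$ are independent $\operatorname{Poisson}(\mu_k/D^2)$, so that $Y(\xi)$ has the law of $X$. View $\xi$ as a configuration of $m$ points. Both $Q$ and $\psi(Y)$ are $O((1+m)^2)$, uniformly in $D$.

Given $m$, the points occupy distinct rows and distinct columns except with probability at most $m^2/D$. In that case expand (9) into four sums. The first equals the contribution of the first term of (8). In the other three, each factor $\mu/D^2$ is summed over cells, and all but an $O((1+m)/D)$ fraction of the cells are allowed and lie in an empty row and an empty column. Those cells give the remaining terms of (8). Thus $Q-\psi(Y)=O((1+m)^2/D)$ in this case.

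It follows that $\mathbb E|Q-\psi(Y)|^2=O(1/D)$. We fix $j$ so large that

$$\mathbb E|Q(\xi)-r(Y(\xi))|^2\le4\delta^2. \tag{10}$$

**A kernel of small norm.** Call a pairing *good* if it is simple, satisfies the bound in Lemma A.1(ii), and has all adjacency eigenvalues except the largest bounded in modulus by $2\sqrt q+n^{-1/2}$. We use two published results.

- In a random simple $\Delta$-regular graph, w.h.p. all these eigenvalues have modulus at most $2\sqrt q+n^{-2/3+o(1)}$ (Huang et al., 2024, Theorem 1.1). So a pairing is simple but not good with probability $o(1)$.
- The non-backtracking matrix $B$ on the directed edges of a connected $\Delta$-regular graph is unitarily block diagonalizable. One block is the eigenvalue $q$ of the constant vector. The others are $\pm1$ or upper triangular $2\times2$ blocks. In the latter, the off-diagonal entry has modulus below $2q$, and the diagonal entries solve $\zeta^2-\nu\zeta+q=0$ for an adjacency eigenvalue $\nu$ other than the largest (Lubetzky & Peres, 2016, Proposition 3.1).

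For a good pairing and $1\le m=O(\log n)$, the restriction of $B^m$ to the orthogonal complement of the constants therefore has norm $O(mq^{m/2})$.

Let $G^0$ be a uniform pairing. For half-edges $h,h'$ and $k\in I$, let $H_k(h,h')$ count the non-backtracking walks in $G^0$ of length $k-2j-2$ from the node of $h$ to the node of $h'$ that neither begin through $h$ nor end through $h'$. Up to permutations of rows and columns, $H_k$ is $B^{k-2j-1}$. Its mean entry is $q^{k-2j-1}/(\Delta n)=\mu_k/D^2$. If $G^0$ is good, then as a kernel on half-edges,

$$\|H_k-\mu_k/D^2\|_{\rm op}=O(n^{-1/2}\log n). \tag{11}$$

Let $\Omega$ be the set of $D$-tuples of half-edges. If $G^0$ is good, put

$$W(y,y')=Q\big((H_k(y_a,y'_b))_{k,a,b}\big),$$

and otherwise put $W=0$. The three factors in each term of (9) depend on disjoint coordinates of $y$ and on disjoint coordinates of $y'$. Each term is thus a tensor product of two kernels satisfying (11) and one bounded kernel. Consequently

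$$\|W\|_{\rm op}=O(n^{-1}\log^2n),\qquad\|W\|_\infty=O(\log^{50}n). \tag{12}$$

**Resampling the graph.** Put $M=\lfloor n/\log^2n\rfloor$. Independently of $G^0$, choose a uniform sequence of distinct *terminals* $v_1,\dots,v_M,u_1,\dots,u_M$. For each terminal and each edge of the rooted $\Delta$-regular tree of depth $j+1$, draw an independent uniform half-edge, called a *proposal*. The $D$ proposals on the last level are the terminal's *ports*. Write $y_i,y'_i\in\Omega$ for the ports of $v_i,u_i$.

Starting from $G^0$, process the terminals in turn, and their tree edges from the top down. The top edges are represented by the half-edges of the terminal. A tree edge represented by $h$ is processed as follows.

1. If $h$ is not yet *frozen*, let $h'$ be the proposal, redrawn until it is neither frozen nor equal to $h$. Unless $h$ and $h'$ are already partners, pair them, and pair their two former partners with each other. Freeze $h$ and $h'$.
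2. Represent the child edges, if any, by the other $q$ half-edges at the node of the partner of $h$.

Call the final pairing $G$. Forcing a given pair as in step 1 turns a uniform matching into a uniform matching containing that pair. Also, $h'$ is uniform among the available half-edges and independent of $G^0$. Given the terminals, the frozen pairs are therefore distributed as in a sequential exposure of a uniform pairing, and the remaining pairs are uniform. So $G$ is a uniform pairing, independent of the terminals. We take it as the graph that defines $N_I$ and $R^0$.

Put $\Psi_{ii'}=W(y_i,y'_{i'})$. By (12) and Lemma A.2, applied conditionally on $G^0$, this matrix is w.h.p. $\log^{52}n$-incoherent. Let $\mathcal A$ be the event that it is, and that both $G^0$ and $G$ are good. A given loop or double edge of $G^0$ survives in $G$ with probability $1-O(M/n)$. Hence

$$\Pr(G\text{ is simple and }\mathcal A\text{ fails})=o(1). \tag{13}$$

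Fix $i,i'$, and let $\xi$ be the array of values of the $H_k$ on the ports of $v_i$ and $u_{i'}$. The ports lie at distinct nodes except with probability $O(1/n)$. By Lemma A.1(i) for $G^0$, the array $\xi$ is within total variation $O(n^{-1/5})$ of the Poisson array in (10). We claim that, uniformly in $i,i'$,

$$\Pr\big(N_I(v_i,u_{i'})=Y(\xi)\big)=1-o(1). \tag{14}$$

Let $\mathcal F$ consist of the two terminals, the nodes of all their proposals, and the nodes on the walks counted by $\xi$. By Lemma A.1(i) and the independence of the proposals, the following hold w.h.p.:

- $|\mathcal F|\le\log^{3/2}n$;
- the two terminals and their proposals lie at distinct nodes;
- the counted walks are paths that meet those nodes only at their ends.

Condition on $G^0$, the two terminals and their proposals. Each other terminal, and each choice $h'$ made for another terminal, falls in $\mathcal F$ with probability $O(|\mathcal F|/n)$. There are $O(M)$ of these, so w.h.p. none does.

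In that case the other terminals never reach $\mathcal F$, and all proposals of our two terminals are accepted. No half-edge of a counted path is ever used as $h$ or $h'$, so these paths survive. A path counted by $\xi^k_{ab}$ extends through the two frozen trees to a path of length $k$ from $v_i$ to $u_{i'}$. Distinct paths have distinct extensions.

Thus $N_I(v_i,u_{i'})\ge Y(\xi)$ coordinatewise w.h.p. Both vectors converge in law to the same Poisson vector, the first by Lemma A.1(i) for $G$. Two ordered integer vectors with the same limit law are equal w.h.p., which proves (14).

**Averaging.** On good pairings all the counts above are at most $\log^{25}n$. Total variation errors of order $n^{-1/5}$ therefore change moments by $o(1)$. So $\Psi_{ii'}$ and $\mathbf 1_{G\text{ good}}R^0_{v_iu_{i'}}$ have bounded fourth moments, and (10) gives

$$\mathbb E\big[\mathbf 1_{G^0\text{ good}}\,|\Psi_{ii'}-r(Y(\xi))|^2\big]\le4\delta^2+o(1).$$

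By Cauchy–Schwarz, the exceptional events in (13) and (14) contribute $o(1)$. Hence

$$\mathbb E\big[\mathbf 1_{G\text{ good}}\,|\mathbf 1_{\mathcal A}\Psi_{ii'}-R^0_{v_iu_{i'}}|^2\big]\le4\delta^2+o(1). \tag{15}$$

Now define a matrix that depends only on $G$:

$$R=\frac{n(n-1)}{M^2}\,\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{i,i'}\Psi_{ii'}\,e_{v_i}e_{u_{i'}}^\top\ \Big|\ G\Big].$$

Inequality (4) is preserved by padding with zeros and by averaging. So $R$ is $O(\log^{56}n)$-incoherent, which gives (ii).

The terminals are independent of $G$. For $v\ne u$, the entry $R_{vu}$ is therefore the average over $i,i'$ of $\mathbb E[\mathbf 1_{\mathcal A}\Psi_{ii'}\mid G,\ v_i=v,\ u_{i'}=u]$. On a good pairing, the diagonal contributes only $O(n\log^{50}n)$ to $\|R-R^0\|_F^2$. Jensen's inequality and (15) now give

$$\mathbb E\big[\mathbf 1_{G\text{ good}}\|R-R^0\|_F^2\big]\le(4\delta^2+o(1))n^2.$$

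Conditionally on $G$ being simple, Markov's inequality shows that $\|R-R^0\|_F\le\eta n/2$ except with probability $O(\delta^2/\eta^2)+o(1)$. The constant here depends only on $\Delta$. Since $\delta$ was arbitrary, a suitable $R$ exists w.h.p. ∎
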